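\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The tradeoff between time and sample size in cluster tree estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The connected components of the superlevel sets of a density on $\R^d$ nest into its {\it cluster tree}. A cluster of density $\lambda$ and thickness $\sigma$ has {\it weight} $p$ equal to $\lambda$ times the volume of a ball of radius $\sigma$. Brute force finds all well-separated clusters of weight $p$ from about $d/p$ samples, whereas the guarantee for robust single linkage requires about $2^d d/p$. We study the whole tradeoff between computation and data. For $p\le 1/d$ and any $1\le \ell\le d$, we give an estimator that runs in time $(e^\ell n)^{O(1)}$ and needs $n=p^{-O(L/\ln L)}$ samples, where $L=\max\{4,\ln(d/\ell)\}$. It assumes nothing about smoothness or about the number or shape of the clusters. We also prove a statistical query lower bound with the same exponent, up to a constant factor. When $p$ is inverse polynomial in $d$, the sample size for polynomial-time estimation thus falls from exponential to $d^{O(\ln d/\ln\ln d)}$, and no efficient statistical query algorithm improves on the order of this exponent.
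\end{abstract}

\section{Introduction}

We study density-based hierarchical clustering when the dimension is large. The input is an i.i.d.\ sample from an unknown density $f$ on $\R^d$. The target is the hierarchy formed by the connected components of $\{f\ge\lambda\}$ as $\lambda$ varies \citep{H81}.

The basic finite-sample theory is due to \citet{CD10} and \citet{CDKL14}. They consider clusters that have density at least $\lambda$ throughout a buffer of width $\sigma$, and that are divided by a valley of relative depth $\epsilon$. Write $p=\lambda v_d\sigma^d$, where $v_d$ is the volume of the unit ball. Ignoring logarithms, their robust single linkage algorithm tells such clusters apart using $2^dd/(p\epsilon^2)$ samples, while their lower bound is $1/(\sqrt d\,p\epsilon^2)$. They ask whether the factor $2^d$ can be removed.

This factor can account for the entire curse of dimensionality. Suppose a set can be covered by $N$ balls of radius $\sigma/d$. Its $\sigma$-neighborhood has volume at most $eNv_d\sigma^d$, so constant mass spread evenly over that neighborhood gives $p=\Omega(1/N)$. A thickened curve or surface of polynomial size therefore has $p=d^{-O(1)}$, however it winds through space.

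The question is really about computation. The cluster tree of the nearest neighbor density estimate has no factor $2^d$ (Appendix~\ref{app:plugin}), but finding its components means searching $\R^d$. Avoiding such a search was the reason for introducing robust single linkage. How many samples, then, does an estimator need if its running time is limited?

Suppose time $(e^\ell n)^{O(1)}$ is available, and fix $\epsilon$. We show that
\begin{equation}\label{eq:law}
n=(1/p)^{O(L/\ln L)},\qquad L=\max\{4,\ln(d/\ell)\},
\end{equation}
samples suffice (Theorem~\ref{thm:upper}). The estimator solves one linear program to weight the pairs of data points, averages each point's weighted neighbors, and links the resulting averages.

We then show that the exponent in \eqref{eq:law} is necessary, up to a constant factor, for statistical query algorithms (Theorem~\ref{thm:lower}). The choice $\ell=\ln(1/p)$ corresponds to time polynomial in $n$, and gives the last column below. Each $\Theta$ there combines our algorithm with the statistical query bound.

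\begin{center}
\begin{tabular}{l|ccc}
weight & unlimited time & robust single linkage bound & polynomial time\\ \hline
$p=d^{-a}$, $a\ge1$ & $d^{O(1)}$ & $2^{d+o(d)}$ & $d^{\Theta(\ln d/\ln\ln d)}$\\
$p=e^{-d^a}$, $0<a<1$ & $e^{O(d^a)}$ & $2^{d+o(d)}$ & $e^{\Theta(d^a\ln d/\ln\ln d)}$
\end{tabular}
\end{center}

The exponent comes from balancing two costs. Within the time limit, controlling moments of order $2t$ in every direction takes $e^{O(tL)}$ samples. Such control locates the spine of a cluster to within $K\sigma/\sqrt d$, where $K^2\approx t\,p^{-O(1/t)}$. Measuring the density from a point that far off the spine takes another factor $e^{O(K^2)}$. The two costs meet when $t$ is of order $\ln(1/p)/\ln L$.

\section{Definitions and previous work}

Distances are Euclidean, and $B(x,r)$ is a closed ball. For $Z\subset\R^d$, let $Z_\sigma$ be the set of points at distance at most $\sigma$ from $Z$, and let $f(Z)$ be the probability of $Z$. The sample is $X_n=\{x_1,\dots,x_n\}$. We often use the standard {\it cap bound}: if $U$ is uniform in the unit ball or on the unit sphere of $\R^d$, then $\Pr(\ip{U}{u}\ge a)\le e^{-da^2/2}$ for unit $u$ and $a\ge0$.

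\subsection{The cluster tree}

Connected will mean path-connected. The cluster tree $\C_f$ assigns to each $\lambda>0$ the components of $\{x\in\R^d:f(x)\ge\lambda\}$. An estimate of it is a hierarchy: a family of sets, any two of which are nested or disjoint. Following \citet{H81}, an estimate {\it distinguishes} $A$ from $A'$ if $A\cap X_n$ and $A'\cap X_n$ lie in disjoint members of the family.

\subsection{Models of computation}

Running times count real arithmetic operations, comparisons, square roots and Gaussian draws.

The lower bound uses the statistical query model of \citet{K98}. An algorithm adaptively submits functions $\phi:\R^d\to[0,1]$. It receives arbitrary answers within a {\it tolerance} $\gamma$ of $\int\phi f$, and may do unlimited computation between queries. A sample of size $n$ provides tolerance about $n^{-1/2}$. Thus $\gamma^{-2}$ plays the role of sample size, and the number of queries plays the role of time.

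\subsection{Previous work}

The closest result is the theorem of \citet{CDKL14} described above. \citet{BNRSW13} replace the ambient dimension by the intrinsic one for data on or very near a manifold. \citet{EBW15} strengthen the notion of convergence. \citet{S15} and \citet{WLR19} obtain adaptive and minimax rates with $d$ held fixed. We know of no published polynomial-time estimator that distinguishes all the clusters considered here without a factor exponential in $d$. Gaps between statistics and computation are known for parametric clustering; see \citet{EGV24}.

Several of our tools come from list-decodable mean estimation \citep{CSV17}, where most of the data may be outliers. \citet{DKS18} and \citet{KSS18} show that moments of order $t$ locate a component of mass $p$ with error about $p^{-O(1/t)}$, from $d^{O(t)}$ samples. The idea of selecting {\it pairs} of points whose differences have light tails, and then extracting means from the resulting graph, is due to \citet{DKKPP22}. We select pairs in a different way, by a linear program over random Fourier features \citep{RR07} of their directions. This treats all locations and scales at once, and it lets time be exchanged for samples.

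Our averaging step is a weighted form of mean shift \citep{FH75}. Scoring an edge by the lowest estimated density along it is the rule of \citet{SN10}. The lower bound uses the correlation method of \citet{FGRVX17} and the Legendre moment matching of \citet{DKS17,DKS18}. The additional difficulty here is that the mass used to hide a cluster must itself have low density at every point.

\section{Algorithm and results}

For $i\ne j$, let $\theta_{ij}=(x_j-x_i)/\|x_j-x_i\|$. For $\xi\in\R^d$, define
$$\varphi_{ij}(\xi)=\cos\ip{\xi}{\theta_{ij}}-\E\cos\ip{\xi}{\theta},\qquad \theta\text{ uniform on the unit sphere}.$$
Sums over pairs run over ordered pairs of distinct indices. For any $y\in\R^d$, let $r_k(y)$ be the distance from $y$ to its $k$th closest sample point. The estimator is shown in Figure~\ref{fig:alg}.

\begin{figure}[h]
\framebox[6.5in]{
\begin{minipage}[t]{6.1in}
{\bf Algorithm 1}
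\begin{enumerate}
\item Draw $\xi_1,\dots,\xi_T$ independently from $N(0,tI_d)$. Compute rationals $\tilde\varphi_{ijb}$ within $\eta$ of $\varphi_{ij}(\xi_b)$.
\item Let $w^*$ maximize $\sum_{ij}\big(\min\{w_{ij},1\}-w_{ij}/4\big)$ over the convex cone
$$\mathcal W=\Big\{w\ge0:\ \Big|\sum_{ij}w_{ij}\tilde\varphi_{ijb}\Big|\le2\eta\sum_{ij}w_{ij}\ \text{ for all }b\le T\Big\}.$$
Set $w_{ij}=\min\{w^*_{ij},1\}$ and $w_{ii}=0$.
\item Let $V$ consist of $X_n$ and all the averages
$$\frac{\sum_j w_{ij}\one\{\|x_j-x_i\|\le\rho\}\,x_j}{\sum_j w_{ij}\one\{\|x_j-x_i\|\le\rho\}}\qquad(i\le n,\ \rho>0)$$
whose denominator is nonzero.
\item For each $r>0$, let $G_r$ have nodes $\{c\in V:r_k(c)\le r\}$. Join two nodes if $r_k\le r$ on the whole segment between them. Let $\C_n(r)$ be the components of $G_r$.
\end{enumerate}
\end{minipage}}
\caption{A cluster tree estimator with parameters $t,\eta,T,k$. The number of frequencies $T$ governs the running time.}
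\label{fig:alg}
\end{figure}

Two points drawn uniformly from a ball differ by a vector whose direction is uniform, whatever the center and radius. Step 2 keeps as many pairs as it can while their directions still look uniform. We will see that it keeps most pairs from every sufficiently heavy ball, and too few other pairs to pull the average of a typical point's neighbors far from the center.

The graphs $G_r$ increase with $r$, so the output is a hierarchy. Any other points that one wishes to cluster can be added to $V$ without affecting the guarantees of correctness below.

\subsection{Salient clusters}

We use the separation condition of \citet{CDKL14}, with all of $\R^d$ as the ambient space.

\begin{defn}\label{def:salient}
Connected sets $A,A'\subset\R^d$ form a {\bf $(p,\epsilon)$-salient pair} at level $\lambda$ if there are $\sigma>0$ and $S\subset\R^d$ such that
\begin{enumerate}
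\item[(i)] $\lambda=\inf_{A_\sigma\cup A'_\sigma}f$ and $\lambda v_d\sigma^d\ge p$;
\item[(ii)] every path from $A$ to $A'$ meets $S$, and $\sup_{S_\sigma}f<(1-\epsilon)\lambda$.
\end{enumerate}
\end{defn}

Lowering $p$ only admits more pairs, so the case $p=1/d$ covers all heavier clusters. We assume $p\le1/d$ throughout. Given a time parameter $1\le\ell\le d$, write
$$m=\ln\frac1p,\qquad L=\max\Big\{4,\ln\frac d\ell\Big\},\qquad\kappa=\frac{mL}{\ln L}.$$
In this notation, the sample size \eqref{eq:law} is $e^{O(\kappa)}$.

\subsection{Sample size and running time}

The parameters of Algorithm 1 are
\begin{equation}\label{eq:settings}
t=\Big\lceil\frac{14m}{\ln L}\Big\rceil,\quad \eta=e^{-3tL},\quad T=\lceil e^{3\ell}n\rceil,\quad k=\Big\lceil\Big(1-\frac\epsilon2\Big)qn\Big\rceil,\quad\text{where } q=\frac{p\sqrt\epsilon}{2}e^{-1600tL}.
\end{equation}

\begin{thm}\label{thm:upper}
For some absolute constant $C$, the following is true. Let $d\ge3$, $0<p\le1/d$, $1\le\ell\le d$, $0<\epsilon<1$ and $0<\delta\le1/2$. Let $f$ be any density on $\R^d$, and suppose
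$$n\ \ge\ (1/p)^{CL/\ln L}\cdot\epsilon^{-3}\ln(1/\delta).$$
Then Algorithm 1 with settings \eqref{eq:settings} runs in time $(e^\ell n)^C$. With probability at least $1-\delta$, every $(p,\epsilon)$-salient pair $A,A'$, at any level $\lambda$, satisfies the following at $r=r(\lambda):=(q/(\lambda v_d))^{1/d}$.
\begin{enumerate}
\item {\it Separation.} No path in $G_r$ joins $A\cap V$ to $A'\cap V$.
\item {\it Connectedness.} Each of $A\cap V$ and $A'\cap V$ lies within a single component of $G_r$.
\end{enumerate}
In particular, for $\ell=\min\{m,d\}$ the running time is polynomial in $n$.
\end{thm}

The lower bound applies already to a single bit of the tree: which of two regions is merged first with a third.

\begin{thm}\label{thm:lower}
For some absolute constants $c,C>0$, the following is true. Let $p\le1/d$ and $m\le\ell\le d/C$. There are disjoint balls $N_{-1},N_0,N_1\subset\R^d$ and densities $f_{\iota,u}$, indexed by a sign $\iota=\pm1$ and a unit vector $u\in\R^{d-1}$, with these properties.
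\begin{enumerate}
\item Under $f_{\iota,u}$, each of the three balls has mass at least $1/4$. Moreover there is a $(p,1/2)$-salient pair with $A\supset N_0\cup N_\iota$ and $A'=N_{-\iota}$.
\item Suppose a statistical query algorithm with tolerance $p^{cL/\ln L}$ outputs $\iota$ with probability at least $2/3$ for every $f_{\iota,u}$. Then it makes at least $\exp(d^{0.9}\ell^{0.1})$ queries.
\end{enumerate}
\end{thm}

Once each ball contains a sample point, any hierarchy that distinguishes $A$ from $A'$ reveals $\iota$. Also $d^{0.9}\ell^{0.1}=\ell e^{0.9L}$, while $\kappa\le\ell L$. So as $d/\ell$ grows, the query bound exceeds every fixed power of the time $e^{O(\ell+\kappa)}$ used by Algorithm 1. When $d/\ell$ is bounded, Theorem~\ref{thm:upper} already gives a sample size polynomial in $1/p$.

\section{Analysis of Algorithm 1}

We work under the hypotheses of Theorem~\ref{thm:upper}, and put $s=2\sqrt{tL/d}$. Since $m\ge\ln d\ge\ln3$, we have $\ln L\le2m$. It follows that
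\begin{equation}\label{eq:facts}
p\le1/3,\qquad L^{-t}\le p^{14},\qquad 14m\le tL\le16\kappa,\qquad s\ge4/\sqrt d>3p.
\end{equation}

\subsection{Separation}

All the randomness is handled by one lemma. Call a ball $B(z,\sigma)$ {\it heavy} if $f\ge p/(v_d\sigma^d)$ everywhere on it.

\begin{lemma}\label{lem:Eo}
With probability at least $1-\delta$, the following event $E_o$ occurs.
\begin{enumerate}
\item[(a)] Every ball $B$ with $f(B)\ge(1-\epsilon/4)q$ contains at least $k$ sample points. Every ball with $f(B)\le(1-\epsilon)q$ contains fewer than $k$.
\item[(b)] Every heavy ball $B(z,\sigma)$ contains a subsample $\{x_i:i\in I\}$, with $|I|\ge\max\{pn/2,9\}$, such that
\begin{align}
|\{i\in I:\ip{x_i-z}{u}>s\sigma\}|&\le p^2|I|/54&&\text{for all unit }u,\label{eq:tail}\\
\Big|\sum_{i,j\in I}\varphi_{ij}(\xi_b)\Big|&\le\eta|I|(|I|-1)&&\text{for all }b\le T.\label{eq:iso}
\end{align}
\item[(c)] Let $\xi\sim N(0,tI_d)$. If $\varphi$ is the constant $1$ or one of the $\varphi_{ij}$, and $H$ is a halfspace or $\R^d$, then
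$$\Big|\frac1T\sum_b\varphi(\xi_b)\one_H(\xi_b)-\E_\xi\,\varphi(\xi)\one_H(\xi)\Big|\le\eta^2e^{-\ell}.$$
\end{enumerate}
\end{lemma}
\begin{proof}
These are uniform convergence bounds; see Appendix~\ref{app:details}.
\end{proof}

\begin{lemma}\label{lem:sep}
Assume $E_o$. If $A,A'$ is a $(p,\epsilon)$-salient pair at level $\lambda$, then no path in $G_{r(\lambda)}$ joins them.
\end{lemma}
\begin{proof}
Let $r=r(\lambda)$. Since $q<p$, we have $r<\sigma$. A path in $G_r$ traces a polygonal curve on which $r_k\le r$. If it runs from $A$ to $A'$, it passes through some $y\in S$. But $B(y,r)\subset S_\sigma$ has mass at most $(1-\epsilon)q$, so $r_k(y)>r$.
\end{proof}

\subsection{The pair weights}

The linear program keeps most of the pairs that we need.

\begin{lemma}\label{lem:keep}
Assume $E_o$. Each set $I$ of Lemma~\ref{lem:Eo}(b) satisfies $\sum_{i,j\in I}w_{ij}\ge\frac23|I|^2$.
\end{lemma}
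\begin{proof}
The program is feasible and bounded above, so $w^*$ exists. By \eqref{eq:iso}, the indicator of the pairs within $I$ belongs to the cone $\mathcal W$. Adding it to $w^*$ preserves feasibility, and changes the objective by
$$\sum_{i,j\in I}(1-w_{ij})-\tfrac14|I|(|I|-1).$$
This is at most zero. Hence $\sum_{i,j\in I}w_{ij}\ge\frac34|I|(|I|-1)\ge\frac23|I|^2$.
\end{proof}

It also keeps very few pairs aligned with any one direction, although it examines only $T$ frequencies. This is the step in which time substitutes for data.

\begin{lemma}\label{lem:caps}
Assume $E_o$. For every unit vector $u$,
$$\sum_{ij}w_{ij}\one\{|\ip{\theta_{ij}}{u}|>s\}\le8p^{14}n^2.$$
\end{lemma}
\begin{proof}
Comparing the objective at $w^*$ and at $0$ gives $\sum w^*_{ij}\le4n^2$. We may assume $w^*\ne0$. Let $\nu$ be the probability measure on the sphere that gives $\theta_{ij}$ mass $\nu_{ij}\propto w^*_{ij}$. By \eqref{eq:facts}, it suffices to show that $\nu\{|\ip{\theta}{u}|>s\}\le2L^{-t}$.

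Let $\bar\varphi=\sum\nu_{ij}\varphi_{ij}$. Feasibility gives $|\bar\varphi(\xi_b)|\le3\eta$ for all $b$. We first extend this bound to every frequency $\omega$ with $\|\omega\|^2\le t\ell$.

Let $R(\xi)=\exp(\ip{\omega}{\xi}/t-\|\omega\|^2/(2t))$ be the likelihood ratio of $N(\omega,tI_d)$ to $N(0,tI_d)$. For any unit vector $\theta$, we have $\E_\xi R(\xi)\cos\ip{\xi}{\theta}=e^{-t/2}\cos\ip{\omega}{\theta}$. Therefore
$$\E_\xi R(\xi)\bar\varphi(\xi)=e^{-t/2}\bar\varphi(\omega),\qquad \E R^2=e^{\|\omega\|^2/t}\le e^\ell.$$
The truncation $\tilde R=\min\{R,e^\ell/\eta\}$ satisfies $\E(R-\tilde R)\le\eta e^{-\ell}\,\E R^2\le\eta$. Moreover $\tilde R=\int_0^{e^\ell/\eta}\one\{R>y\}\,dy$, and each set $\{R>y\}$ is a halfspace, empty, or $\R^d$. Lemma~\ref{lem:Eo}(c) and $|\bar\varphi|\le2$ now give
$$\Big|\frac1T\sum_b\tilde R(\xi_b)\bar\varphi(\xi_b)-e^{-t/2}\bar\varphi(\omega)\Big|\le3\eta,\qquad\frac1T\sum_b\tilde R(\xi_b)\le2.$$
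Since $L\ge4$, we conclude that
\begin{equation}\label{eq:fourier}
|\bar\varphi(\omega)|\le9\eta e^{t/2}\le(e^{-L}/4)^t\qquad\text{whenever }\|\omega\|^2\le t\ell.
\end{equation}

Next we build a test for the cap out of these frequencies. Define $a>0$ by $a^2=de^{-L}/(4t)$, and let
$$\Phi(x)=\frac1a\int_0^a\sin^{2t}(yx)\,dy.$$
The function $\sin^{2t}(yx)$ is a linear combination of $\cos(2hyx)$, $0\le h\le t$, whose coefficients have absolute values summing to $1$. Since $(2ta)^2=tde^{-L}\le t\ell$, the bound \eqref{eq:fourier} applies at each $\omega=2hyu$. For uniform $\theta$, we have $\E\ip{\theta}{u}^{2t}\le(2t-1)!!/d^t\le(t/d)^t$. Thus
$$\int\Phi(\ip{\theta}{u})\,d\nu\ \le\ (a^2t/d)^t+(e^{-L}/4)^t\ =\ 2(e^{-L}/4)^t.$$
On the other hand, Jensen's inequality gives
$$\Phi(x)^{1/t}\ \ge\ \frac12-\frac{\sin(2ax)}{4ax}\ \ge\ \frac14\min\{a^2x^2,1\}.$$
The last step is clear for $|ax|\ge1$. For $|ax|\le1$, the middle expression is at least $(ax)^2/3-(ax)^4/15$. As $a^2s^2=Le^{-L}\le1$, we get $\Phi(x)\ge(Le^{-L}/4)^t$ whenever $|x|>s$. Markov's inequality finishes the proof.
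\end{proof}

Together these lemmas place a node close to the center of every heavy ball.

\begin{thm}\label{thm:center}
Assume $E_o$. For every heavy ball $B(z,\sigma)$, some $c\in V$ has $\|c-z\|<4s\sigma$.
\end{thm}
\begin{proof}
Take $I$ from Lemma~\ref{lem:Eo}(b). Let $w'_{ij}=w_{ij}\one\{\|x_i-x_j\|\le2\sigma\}$, which equals $w_{ij}$ within $I$. With $\beta=p^2/27$, define the set of points well attached to $I$:
$$J=\Big\{j\le n:\ \sum_{i\in I}w'_{ij}\ge\beta|I|\Big\}.$$

Few points of $J$ lie far out in any direction. To see this, fix a unit vector $u$ and let $F_u=\{j\in J:\ip{x_j-z}{u}>3s\sigma\}$. By \eqref{eq:tail}, each $j\in F_u$ receives $w'$-weight at least $\beta|I|/2$ from indices $i\in I$ with $\ip{x_i-z}{u}\le s\sigma$. Every such pair of positive weight has
$$\ip{x_j-x_i}{u}>2s\sigma\ge s\|x_j-x_i\|.$$
Lemma~\ref{lem:caps} gives $|F_u|\cdot\beta|I|/2\le8p^{14}n^2$, and so $|F_u|\le864p^{11}n$.

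Now we choose the point whose neighbors are averaged. By Lemma~\ref{lem:keep}, at least half of the $i\in I$ have $\sum_{j\in I}w'_{ij}\ge|I|/3\ge pn/6$. The mean of $\sum_{j\notin J}w'_{ij}$ over $i\in I$ is at most $\beta n$, so this sum exceeds $3\beta n$ for at most a third of them. Hence some $i\in I$ has
$$\sum_jw'_{ij}\ge pn/6,\qquad\sum_{j\notin J}w'_{ij}\le p^2n/9.$$
Let $c=\sum_jw'_{ij}x_j/\sum_jw'_{ij}$, which belongs to $V$. Every point in this average is within $3\sigma$ of $z$. So for every unit $u$, using \eqref{eq:facts},
$$\ip{c-z}{u}\ \le\ 3s\sigma+3\sigma\,\frac{864p^{11}+p^2/9}{p/6}\ =\ (3s+15552p^{10}+2p)\sigma\ \le\ (3s+3p)\sigma\ <\ 4s\sigma.\qedhere$$
\end{proof}

\subsection{Connectedness}

Let $\tau=4s$, so that $d\tau^2=64tL$. To fit a ball around $c$ entirely inside $B(z,\sigma)$, we would have to give up a factor of about $e^{d\tau}$ in volume. But it is enough for most of the ball to fit, and for fixed $\epsilon$ this costs only $e^{O(d\tau^2)}$.

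\begin{lemma}\label{lem:overlap}
Suppose $\tau\le1/6$, $\|y-z\|\le\tau\sigma$ and $(r/\sigma)^d\le\frac12\sqrt\epsilon\,e^{-5d\tau^2}$. Then at least a $1-\epsilon/4$ fraction of $B(y,r)$ lies in $B(z,\sigma)$.
\end{lemma}
\begin{proof}
Let $a=\min\{1,\sqrt{2\ln(4/\epsilon)/d}\}$ and $x=\tau^2+2\tau a$. Then $x<1/2$. By the arithmetic--geometric mean inequality, $dx\le5d\tau^2+\frac12\ln(4/\epsilon)$. Thus $(1-x)^{d/2}\ge e^{-dx}\ge(r/\sigma)^d$, that is, $r^2\le(1-x)\sigma^2$.

Let $U$ be uniform in $B(0,r)$. With probability at least $1-\epsilon/4$, we have $\ip{U}{y-z}\le\tau a\sigma^2$. This is certain if $a=1$, and follows from the cap bound otherwise. In that event,
$$\|y+U-z\|^2\le\tau^2\sigma^2+r^2+2\tau a\sigma^2\le\sigma^2.\qedhere$$
\end{proof}

\begin{thm}\label{thm:conn}
Assume $E_o$. If $A,A'$ is a $(p,\epsilon)$-salient pair at level $\lambda$, then $A\cap V$ lies in one component of $G_{r(\lambda)}$, and likewise $A'\cap V$.
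\end{thm}
\begin{proof}
Keeping $\lambda$ fixed, shrink $\sigma$ until $\lambda v_d\sigma^d=p$. Then $B(z,\sigma)$ is heavy for every $z\in A$, and $r=r(\lambda)$ satisfies
$$(r/\sigma)^d=q/p=\tfrac12\sqrt\epsilon\,e^{-25d\tau^2}.$$
Put $\rho=\tau\sigma$ if $\tau\le1/6$, and $\rho=\sigma/2$ otherwise. We claim that for every $z\in A$:
\begin{enumerate}
\item[(i)] every $y$ with $\|y-z\|<\rho$ has $r_k(y)\le r$;
\item[(ii)] some $c\in V$ has $\|c-z\|<\rho$.
\end{enumerate}
If $\tau\le1/6$, then (i) follows from Lemmas~\ref{lem:overlap} and~\ref{lem:Eo}(a), and (ii) is Theorem~\ref{thm:center}. If $\tau>1/6$, then $25\tau^2>\ln2$, so $r<\sigma/2$. The ball $B(y,r)$ then lies inside $B(z,\sigma)$ and has mass at least $q$, which gives (i). Taking $y=z$ yields a sample point within $r$ of $z$, which gives (ii).

For $c\in V$, let $O_c=\{z\in A:\|z-c\|<\rho\}$. These sets are open in $A$, and they cover $A$ by (ii). By (i), $c$ is a node of $G_r$ whenever $O_c$ is nonempty. If $z\in O_c\cap O_{c'}$, the whole segment from $c$ to $c'$ is at distance less than $\rho$ from $z$, so it is an edge of $G_r$.

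Grouping the $O_c$ by component therefore partitions $A$ into relatively open sets. Since $A$ is connected, only one component occurs. Finally, each $c\in A\cap V$ belongs to its own $O_c$.
\end{proof}

To finish the proof of Theorem~\ref{thm:upper}, we bound the running time. For large $C$, the numbers $d$, $t$ and $1/\eta$ are all at most $n$. The expectation in $\varphi_{ij}$ is a one-dimensional integral, and is needed only to accuracy of order $\eta$. Step 2 is a linear program with $O(n^2)$ variables, $O(T+n^2)$ constraints and $O(\ln n)$-bit coefficients.\footnote{To make the program rational, replace $2\eta$ by a short rational between $\frac32\eta$ and $2\eta$, and compute $\tilde\varphi$ to accuracy $\eta/2$. The proofs are unchanged.} Step 3 produces at most $n^2$ averages, because only interpoint distances $\rho$ matter.

For step 4, parametrize a segment linearly. The squared distances to the sample points are then convex quadratics with a common leading coefficient. Their order changes at no more than $n^2$ points, and $r_k^2$ is convex between these points. So the maximum of $r_k$ is attained at one of them or at an endpoint. Given these edge values, Kruskal's algorithm produces the tree. The total time is polynomial in $T$ and $n$.

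\section{Lower bound}

We now prove Theorem~\ref{thm:lower}. The three balls will lie on an axis, surrounded by a thin haze. A dense tube joins the middle ball to one of its neighbors. The tube is displaced slightly from the axis, in a secret direction $u$, and the haze is adjusted to cancel its low-order moments.

By choosing $C$ large, we may assume that $L=\ln(d/\ell)$ exceeds any absolute constant. We use this without further comment. Note that $L\le\ln d\le m\le\ell$. Take $\sigma=1$ and $\lambda=p/v_d$. Write points as $(x_1,y)\in\R\times\R^D$, where $D=d-1$. Let $j$ be the largest even integer not exceeding $m/(4\ln L)$, and set
$$M=jL/200,\qquad\mu=\sqrt{M/D},\qquad H=e^{m/4},\qquad W=d^{0.9}\ell^{0.1}=\ell e^{0.9L}.$$
Using $v_{d-1}\le\sqrt d\,v_d$, we have
\begin{equation}\label{eq:lowfacts}
\kappa/1000\le M\le mL,\qquad L^j\le H,\qquad\mu^2\le2Le^{-L},\qquad\lambda v_D\le e^{-m/2}.
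\end{equation}

\subsection{Hiding a cross-section}

For a unit vector $u\in\R^D$, the tube has two kinds of cross-section. Along its length, it is the displaced ball $Q_u=B(\mu u,1)$. At its ends, where it returns to the axis, it is the capsule $K_u=\bigcup_{0\le a\le\mu}B(au,1)$. We will hide the trimmed sets
$$K_u^\circ=\{y\in K_u:\|y\|\ge\tfrac12,\ |\ip{y}{u}|\le2\mu\},\qquad Q_u^\circ=\{y\in Q_u:\|y\|\ge1,\ |\ip{y}{u}|\le2\mu\}.$$
Let $E$ stand for either $K$ or $Q$. Let $\alpha_E(\rho)$ be the fraction of the sphere $\{\|y\|=\rho\}$ occupied by $E_u^\circ$, which does not depend on $u$. The haze is
$$b_E(y)=H\lambda\,\alpha_E(\|y\|).$$

\begin{lemma}\label{lem:sections}
For $E\in\{K,Q\}$:
\begin{enumerate}
\item[(a)] $\vol(E_u\setminus E_u^\circ)\le3v_De^{-M/8}$.
\item[(b)] $b_E$ vanishes outside a ball of volume $v_De^{2M}$, and $\int b_E\le(1+m)e^{-m/4}$.
\item[(c)] $b_Q\le\lambda/4$ everywhere.
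\end{enumerate}
\end{lemma}
\begin{proof}
(a) The part of $K_u$ with $|\ip{y}{u}|>2\mu$ lies in two caps of unit balls, each of volume at most $v_De^{-M/2}$. The ball $B(0,1/2)$ has volume $v_D2^{-D}\le v_De^{-M/8}$. The lens $Q_u\cap B(0,1)$ lies in a ball of squared radius $1-\mu^2/4$, of volume at most $v_De^{-M/8}$.

(b) If $y\in E_u^\circ$, then $\|y\|^2\le1+2a\ip{y}{u}\le1+4\mu^2$ for some $a\in[0,\mu]$. This gives the first claim. For the second, $\int b_E=H\lambda\vol(E_u^\circ)$, and
$$\vol(K_u)=v_D+\mu v_{D-1}\le(1+\sqrt M)v_D\le(1+m)v_D.$$

(c) If $y\in Q_u^\circ$, then $2\mu\ip{y}{u}\ge\|y\|^2-1+\mu^2\ge\mu^2$ and $\|y\|\le3/2$. So $\ip{y/\|y\|}{u}\ge\mu/3$, and the cap bound gives $\alpha_Q\le e^{-M/18}$. Finally $He^{-M/18}\le1/4$, because $M/m\ge L/(1000\ln L)$ is large.
\end{proof}

\begin{lemma}\label{lem:match}
There are functions $g_{E,u}$ with $|g_{E,u}|\le b_E$ such that
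$$\Delta_{E,u}=\lambda\one_{E_u^\circ}-g_{E,u}$$
is a fixed function of $\|y\|$ and $\ip{y}{u}$. On each sphere centered at $0$, it is orthogonal to all polynomials in $\ip{y}{u}$ of degree at most $j$.
\end{lemma}
\begin{proof}
For $\theta$ uniform on the unit sphere, $\ip{\theta}{u}$ has density $\psi(a)=\psi(0)(1-a^2)^{(D-3)/2}$. Its variance is $1/D$, so Chebyshev's inequality gives $\psi(0)\ge\sqrt D/6$. Let $a_0=\sqrt{j/D}\le\mu$. Then $\psi\ge\sqrt De^{-j}/6$ on $[-a_0,a_0]$.

Let $P_i$ be the Legendre polynomials. They satisfy $\int_{-1}^1P_i^2=2/(2i+1)$, with $|P_i|\le1$ on $[-1,1]$ and $|P_i(x)|\le|2x|^i$ elsewhere. For $\rho>0$, define
$$R_\rho(a)=\sum_{i=0}^j\frac{2i+1}{2a_0}\,P_i\Big(\frac a{a_0}\Big)\ \E_\theta\Big[\one_{E_u^\circ}(\rho\theta)\,P_i\Big(\frac{\ip{\theta}{u}}{a_0}\Big)\Big].$$
Writing $a=\ip{\theta}{u}$, put $g_{E,u}(\rho\theta)=\lambda R_\rho(a)/\psi(a)$ if $|a|\le a_0$, and $0$ otherwise. By orthogonality, $g_{E,u}$ and $\lambda\one_{E_u^\circ}$ have the same spherical integral against $P_i(a/a_0)$ for each $i\le j$.

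If $\rho\theta\in E_u^\circ$, then $|\ip{\theta}{u}|\le4\mu$. Since $\mu/a_0=\sqrt{L/200}$, we obtain
$$|g_{E,u}(\rho\theta)|\ \le\ \lambda\alpha_E(\rho)\,\frac{(j+1)^2}{2a_0}\Big(\frac{8\mu}{a_0}\Big)^j\frac{6e^j}{\sqrt D}\ \le\ \lambda\alpha_E(\rho)L^j\ \le\ b_E(\rho\theta).\qedhere$$
\end{proof}

\subsection{The hard instances}

{\it A reference density.} For $i\in\{-1,0,1\}$, let $z_i=(6i,0)$, $N_i=B(z_i,1/d)$ and $I_i=[6i-1,6i+1]$. The gaps between these intervals are $J_{-1}=(-5,-1)$ and $J_1=(1,5)$. Let $f_0$ be the sum of the following pieces.
\begin{enumerate}
\item[(i)] Density $b_K(y)$ for $x_1\in I_{-1}\cup I_0\cup I_1$, and $b_Q(y)$ for $x_1\in J_{-1}\cup J_1$.
\item[(ii)] Density $\lambda$ on each ball $B(z_i,1+1/d)$.
\item[(iii)] All remaining mass, spread uniformly over $N_{-1}\cup N_0\cup N_1$.
\end{enumerate}
The first two pieces have mass at most $14(1+m)e^{-m/4}+3ep\le1/10$. The density $f_0$ is invariant under rotations of $y$.

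\medskip
{\it A family of densities.} For $\iota=\pm1$, define
$$\Delta_{\iota,u}(x_1,y)=\one\{x_1\in I_0\cup I_\iota\}\,\Delta_{K,u}(y)+\one\{x_1\in J_\iota\}\,\Delta_{Q,u}(y).$$
By Lemma~\ref{lem:match}, $f^\circ_{\iota,u}=f_0+\Delta_{\iota,u}$ is a density. To obtain $f_{\iota,u}$ from it, restore the trimmed parts: add density $\lambda$ on $(I_0\cup I_\iota)\times(K_u\setminus K_u^\circ)$ and on $J_\iota\times(Q_u\setminus Q_u^\circ)$. Remove the same mass uniformly from piece (iii). By Lemma~\ref{lem:sections}(a), the total variation distance satisfies
\begin{equation}\label{eq:tv}
\mathrm{TV}(f_{\iota,u},f^\circ_{\iota,u})\le24\lambda v_De^{-M/8}\le e^{-M/8}.
\end{equation}
Each $N_i$ retains mass at least $1/4$. Also $f_{\iota,u}\ge\lambda$ on the balls of piece (ii), and on the tube
$$\big((I_0\cup I_\iota)\times K_u\big)\cup\big(J_\iota\times Q_u\big).$$

{\it Clusters and separator.} Let $A$ consist of $N_0$, $N_\iota$ and the polygonal path
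$$(0,0)\to(0,\mu u)\to(6\iota,\mu u)\to(6\iota,0).$$
Let $A'=N_{-\iota}$ and $S=\{x_1=-3\iota\}$. Every point within distance $1$ of $A\cup A'$ lies in the tube or in a ball of piece (ii). The hyperplane $S$ separates $A$ from $A'$. Within distance $1$ of $S$, the density is $b_Q\le\lambda/4$. This proves part 1 of Theorem~\ref{thm:lower}.

\subsection{Statistical queries}

Fix $\iota$, and let $h_u=\Delta_{\iota,u}/f_0$. This is well defined, since $\Delta_{\iota,u}$ vanishes almost everywhere on $\{f_0=0\}$. The subscript $0$ denotes norms and inner products in $L^2(f_0)$.

\begin{lemma}\label{lem:corr}
For every $u$, we have $\|h_u\|_0^2\le e^{3M}$. If $u'$ is uniform on the sphere, then $|\ip{h_u}{h_{u'}}_0|\le e^{-2M}$ except with probability at most $2e^{-3W/2}$.
\end{lemma}
\begin{proof}
Integrating over spheres and using Lemma~\ref{lem:sections}(b),
$$\int\frac{\lambda^2\one_{E_u^\circ}}{b_E}=\frac\lambda H\vol\{b_E>0\}\le\lambda v_De^{2M}.$$
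We also have $g_{E,u}^2/b_E\le b_E$. The tube has length $8$, so $\|h_u\|_0^2\le16\lambda v_De^{2M}+2\le e^{3M}$.

For the correlations we use two classical facts about spherical harmonics \citep{AH12}. Let $\Gamma_i$ be the degree-$i$ Gegenbauer polynomial for the unit sphere of $\R^D$, scaled so that $\Gamma_i(1)=1$. First, if $Z_{i,u}$ is $\Gamma_i(\ip{\cdot}{u})$ scaled to unit norm on the sphere, then $\E Z_{i,u}Z_{i',u'}=\one\{i=i'\}\Gamma_i(\ip{u}{u'})$. Second,
$$\Gamma_i(a)=\E\big(a+\sqrt{-1}\sqrt{1-a^2}\,Y\big)^i,$$
where $Y$ is a coordinate of a uniform unit vector in $\R^{D-1}$.

Fix $x_1$ and $\|y\|$. On the resulting sphere $f_0$ is constant. By Lemma~\ref{lem:match}, $h_u$ expands there in the $Z_{i,u}$ with $i>j$, with coefficients that do not depend on $u$. Integrating over $x_1$ and $\|y\|$ gives
$$|\ip{h_u}{h_{u'}}_0|\le e^{3M}\sup_{i>j}|\Gamma_i(\ip{u}{u'})|.$$
The complex number in the formula for $\Gamma_i$ has squared modulus at most $\min\{1,a^2+Y^2\}$. Also $\E Y^j\le(j/(D-1))^{j/2}$. So for $i>j$, Minkowski's inequality gives
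$$|\Gamma_i(a)|\le\E(a^2+Y^2)^{j/2}\le\Big(a^2+\frac j{D-1}\Big)^{j/2}.$$
Here $j/(D-1)\le e^{-L}$. If $a^2\le4e^{-L/10}$, the right side is at most $e^{-jL/40}=e^{-5M}$. By the cap bound, $\ip{u}{u'}^2>4e^{-L/10}$ has probability at most $2\exp(-2De^{-L/10})\le2e^{-3W/2}$.
\end{proof}

Consider any query $\phi$. Suppose the set $U=\{u:\ip{\phi}{h_u}_0>e^{-M/8}\}$ has measure $\pi>0$, and draw $u,u'$ independently and uniformly from $U$. Since $\|\phi\|_0\le1$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:corr} give
$$e^{-M/4}\ \le\ \|\E h_u\|_0^2\ =\ \E\ip{h_u}{h_{u'}}_0\ \le\ e^{-2M}+e^{3M}\cdot\frac{2e^{-3W/2}}{\pi}.$$
Hence $\pi\le4e^{4M-3W/2}\le e^{-W}/12$, where we used $M\le\ell L$. The same argument applies to $-\phi$. Together with \eqref{eq:tv}, this shows that
$$\Big|\int\phi f_{\iota,u}-\int\phi f_0\Big|\le2e^{-M/8}\le e^{-c\kappa},\qquad c=10^{-4},$$
for all but an $e^{-W}/6$ fraction of directions $u$.

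Now choose $\iota$ and $u$ uniformly. Let the oracle answer $\int\phi f_0$ whenever that is within tolerance, and answer truthfully otherwise. Fix the coins of an algorithm that makes at most $N$ queries, and consider its run on the answers $\int\phi f_0$. This run does not depend on $(\iota,u)$, so it is correct with probability at most $1/2$. The actual run agrees with it except with probability $Ne^{-W}/6$. Success probability $2/3$ therefore forces $N\ge e^W$. This completes the proof of Theorem~\ref{thm:lower}. \qed

\subsection{Statistics of several points}

A statistical query looks at one point at a time, whereas clustering methods compare points. The same instances also defeat statistics of many points, in the low-degree sense of \citet{BBHLS21}. For $n\le e^{M/16}$, the $n$-sample laws of $f_{\iota,u}$ and $f^\circ_{\iota,u}$ are within $e^{-M/16}$ in total variation, so any procedure behaves almost identically on the two.

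\begin{lemma}
Let $n\le e^{M/16}$. Let $\Psi$ be a sum of square-integrable functions, each depending on at most $(d/\ell)^{0.8}$ of the $n$ sample points. Suppose $\Psi$ has mean $0$ and variance $1$ under $f_0$. Then for either $\iota$, its mean under $f^\circ_{\iota,u}$, averaged over $u$, is at most $e^{-M/2}$ in absolute value.
\end{lemma}
\begin{proof}
Let $r=\lfloor e^{0.8L}\rfloor$. The likelihood ratio $\E_u\prod_{x\in X_n}(1+h_u(x))$ expands into orthogonal terms, one for each subset of the sample. Only subsets of sizes $1,\dots,r$ correlate with $\Psi$. By Cauchy--Schwarz and Lemma~\ref{lem:corr}, the squared mean is at most
$$\sum_{i=1}^r\binom ni\E\ip{h_u}{h_{u'}}_0^i\ \le\ \sum_{i=1}^rn^i\big(e^{-2Mi}+2e^{3Mi-3W/2}\big)\ \le\ e^{-M}.$$
The last step uses $4Mr\le W/4$.
\end{proof}

\section{Final remarks}

The two main theorems match in the order of the exponent, but they concern different forms of access to the data. Algorithm 1 uses the sample directly. The lower bounds hold for statistical queries and low-degree statistics, and not for all algorithms. Can the same barrier be derived from a standard complexity assumption?

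We have not optimized constants, and Algorithm 1 is not meant for practical use with the settings \eqref{eq:settings}. The leading constant in the exponent remains open. So does the question of whether $\epsilon^{-3}$ can be lowered all the way to $\epsilon^{-2}$.

Finally, the valley enters the analysis only in Lemma~\ref{lem:sep}, through the inequality $f(B(y,r))\le(1-\epsilon)\lambda v_dr^d$ for $y\in S$ and $r=r(\lambda)$. Theorem~\ref{thm:upper} therefore also covers valleys that are low only on average at this one scale.

\appendix

\section{Estimation with unlimited time}\label{app:plugin}

The following routine observation supplies the benchmark quoted in the introduction. By the relative Vapnik--Chervonenkis inequality \citep[Theorem 5.1]{BBL04}, with probability at least $1-\delta/4$, the empirical mass $f_n(B)$ of every ball satisfies
\begin{equation}\label{eq:vc}
|f_n(B)-f(B)|\le\zeta\sqrt{f(B)}+\zeta^2,\qquad\zeta=C_o\sqrt{\frac{d\ln n+\ln(1/\delta)}n}.
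\end{equation}
Here $C_o$ is a large absolute constant.

Take $k=\lceil(1-\epsilon/2)pn\rceil$, and return the components of the sets $\{y\in\R^d:r_k(y)\le r\}$. Suppose $\zeta\le\epsilon\sqrt p/8$. For a salient pair at level $\lambda$, choose $r$ with $\lambda v_dr^d=p$. By \eqref{eq:vc}, the set $\{r_k\le r\}$ contains $A\cup A'$ and misses $S$. Thus, up to logarithms, $d/(p\epsilon^2)$ samples suffice.

\section{Proof of Lemma~\ref{lem:Eo}}\label{app:details}

By \eqref{eq:facts}, both $1/\eta$ and $\sqrt\epsilon/q$ are $e^{O(\kappa)}$, and $d\le e^\kappa$. Using $\ln n\le6n^{1/6}$, the assumed sample size therefore gives
$$\zeta\le\min\{\eta^2,\ \epsilon\sqrt q/8\}$$
once $C$ is large. Part (a) then follows from \eqref{eq:vc}.

For the other parts we use a standard bound. Let $Y_1,\dots,Y_N$ be i.i.d., let $\mathcal C$ be a class of sets of VC dimension $O(d)$, and let $\varphi$ be a fixed function with $|\varphi|\le2$. With probability $1-\delta'$, the averages
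$$\frac1N\sum_i\varphi(Y_i)\one_Z(Y_i),\qquad Z\in\mathcal C,$$
are all within $O\big(\sqrt{(d\ln N+\ln(1/\delta'))/N}\big)$ of their means. The same is true, for $\varphi$ of two variables, of
$$\frac1{N(N-1)}\sum_{i\ne j}\varphi(Y_i,Y_j)\one_Z(Y_i)\one_Z(Y_j).$$
In the first case, the expected supremum is bounded by symmetrization and Sauer's lemma. The second average is a mixture, over permutations, of averages over $\lfloor N/2\rfloor$ independent pairs, so Jensen's inequality reduces it to the same argument. In both cases one point changes the supremum by $O(1/N)$, and McDiarmid's inequality gives the tail.

\medskip
{\it Part (b).} For the analysis only, give each $x_i$ an independent height $y_i$, uniform on $[0,f(x_i)]$. The points $(x_i,y_i)$ are then uniform under the graph of $f$. Let $\mathcal C$ consist of the sets $(B\cap H)\times[0,\lambda]$, where $B$ is a ball, $H$ is a halfspace or $\R^d$, and $\lambda>0$. This class has VC dimension $O(d)$.

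Condition on the frequencies. Apply the first bound with $\varphi=1$, and the second to each of the $T$ functions $(x_i,x_j)\mapsto\varphi_{ij}(\xi_b)$. Since $\ln T\le3d+\ln(2n)$, all the deviations are at most $\zeta\le\eta^2$ with probability at least $1-\delta/2$.

Given a heavy ball $B=B(z,\sigma)$, let $I$ index the lifted points in $B\times[0,p/(v_d\sigma^d)]$. This cylinder lies under the graph of $f$. It therefore has probability $p$, and a point conditioned to fall in it is uniform on $B$. Recall that $\eta\le p^{42}$ and $n\ge\zeta^{-2}\ge\eta^{-4}$. Hence $|I|\ge(p-\eta^2)n\ge pn/2\ge9$. By the cap bound, the count in \eqref{eq:tail} is at most
$$(pe^{-2tL}+\eta^2)n\le2p^{29}n\le p^2|I|/54.$$
The difference of two independent uniform points of $B$ has a uniform direction, so the sum in \eqref{eq:iso} has mean zero. Its absolute value is thus at most $\eta^2n^2\le\eta p^2n^2/8\le\eta|I|(|I|-1)$.

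\medskip
{\it Part (c).} Condition on the sample, and apply the first bound to the $T$ frequencies, the class of halfspaces, and each of the at most $n^2$ functions $\varphi$. Since $T=\lceil e^{3\ell}n\rceil$, with probability at least $1-\delta/4$ all the deviations are at most
$$O\bigg(\sqrt{\frac{d\ln T+\ln(n/\delta)}T}\bigg)\le e^{-\ell}\zeta\le\eta^2e^{-\ell}.$$
The three failure probabilities sum to $\delta$. \qed

\end{document}
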